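# A Short Proof of the $1-1/\sqrt2$ Guarantee for Approximate Nash Equilibria in Symmetric Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleymani, Jaillet, and Farina (2026) showed that a symmetric $(1-1/\sqrt2+\delta)$-approximate Nash equilibrium of a symmetric bimatrix game can be found in polynomial time. We give a short proof of their main theorem, based on one directional derivative of one potential function. The proof uses neither the minimax theorem nor linear programming. For fixed $\delta>0$, the resulting algorithm performs $O(n^2\log n)$ operations on an $n\times n$ game.

## 1 Introduction

Every finite game has a Nash equilibrium (Nash, 1951), but computing one is PPAD-complete already for two players (Daskalakis, Goldberg, and Papadimitriou, 2009; Chen, Deng, and Teng, 2009). One therefore scales the payoffs to $[0,1]$ and asks for an $\varepsilon$-approximate equilibrium, a profile at which no deviation gains more than $\varepsilon$. Quasi-polynomial time suffices for every constant $\varepsilon>0$ (Lipton, Markakis, and Mehta, 2003). For small constants it is also necessary, assuming the exponential-time hypothesis for PPAD (Rubinstein, 2016). The best constant reachable in polynomial time is unknown.

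This paper concerns *symmetric bimatrix games* $\mathcal G=(A,A^\top)$, with $A\in[0,1]^{n\times n}$. When both players use the mixed strategy $p$, the most that either can gain by deviating is
$$
\operatorname{Reg}(p):=\max_{i} e_i^\top Ap-p^\top Ap .
$$
The task is to find a strategy $p$ of small regret.

**Below one third.** Kontogiannis and Spirakis (2011) achieved regret $1/3+\delta$. Soleymani, Jaillet, and Farina (2026) recently lowered this to $\varepsilon_*+\delta$, where
$$
\varepsilon_*:=1-\frac1{\sqrt2}=\frac1{2+\sqrt2}\approx0.29289 .
$$
Their algorithm has two phases. The first solves an $n^2\times n$ zero-sum game $\mathcal S$, which yields either an answer or a starting point with two payoff guarantees. The second repairs that point repeatedly, each time solving a zero-sum game on a window of near-best responses and branching on its value. The analysis carries a regret budget and a payoff floor through two recurrences, which telescope for a particular schedule of weights. The constant $\varepsilon_*$ emerges when the schedule is optimized in the limit.

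**Our contribution.** We replace this construction with a single update rule that may be started anywhere. Given $p$, let $w$ be a smoothed best response to $p$, and let $b$ be a smoothed choice of the column against which $p$ earns least. We take a small step in the direction
$$
\sqrt2\,(w-p)+(b-p).
$$
One identity shows that this step lowers a bounded potential, unless $p$ or $w$ already has regret below $\varepsilon_*+\delta$. No auxiliary games, invariants, or recurrences are needed, and the constant can be read directly from the identity.

### 1.1 Our Results

We prove the guarantee in the following form, which adds an operation count nearly linear in the number of entries of $A$.

**Theorem 1.1 (Main result).** *There is a deterministic algorithm that takes $A\in[0,1]^{n\times n}$ and $\delta\in(0,1/2]$ and returns a symmetric $(\varepsilon_*+\delta)$-approximate Nash equilibrium of $(A,A^\top)$. It solves no auxiliary game, and it uses $O(\delta^{-3}n^2\log n)$ arithmetic operations and exponentials. On rational input, it runs in time polynomial in the input length and $1/\delta$.*

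The main theorem of Soleymani, Jaillet, and Farina is stated for a two-parameter family of constants. Each of them exceeds $\varepsilon_*$, so the whole family follows.

**Corollary 1.2 (Theorem 1.1 of Soleymani, Jaillet, and Farina, 2026).** *Let $K\ge1$ and $m\ge2$ be integers, and put*
$$
\varepsilon_{K,m}:=\frac{2m^2+2(K-2)m+K(K-1)+2}{6m^2+(8K-12)m+3(K-1)(K-2)} .
$$
*A symmetric $\varepsilon_{K,m}$-approximate Nash equilibrium of any symmetric bimatrix game with payoffs in $[0,1]$ can be computed in polynomial time.*

The original statement also lists the games that its algorithm solves: $\mathcal S$, and then at most $K$ restricted games of size at most $n\times n$. Our algorithm is a different one, and it stays within this allowance for every $K$ because it solves no game at all. If started at an optimal column strategy of $\mathcal S$, it matches the original wording literally, with zero restricted games.

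### 1.2 Technical Overview and Proof Strategy

This subsection is motivation only. In it we treat maxima and minima as differentiable, with $w$ an exact best response to $p$ and $b$ an exact worst column for $p$. The proof achieves differentiability by smoothing.

**Warm-up: one third.** The derivative of $\operatorname{Reg}$ at $p$ in the direction $w-p$ is
$$
w^\top Aw-2\operatorname{Reg}(p)-p^\top Aw .
$$
Since $w^\top Aw\le1-\operatorname{Reg}(w)$, this is negative whenever both regrets exceed $1/3$. The argument wastes the term $p^\top Aw$, which is at least the *floor* $\min_j p^\top Ae_j=p^\top Ab$.

**Rewarding the floor.** To make use of that term, we put the floor into the objective. For a weight $c>0$, consider
$$
c\max_i e_i^\top Ap-\min_j p^\top Ae_j-p^\top Ap .
$$
Its derivative toward $w$ contains the term $-w^\top Ab$, and its derivative toward $b$ contains $c\,w^\top Ab$. In the direction $c(w-p)+(b-p)$ these terms cancel. After dropping nonpositive terms, the derivative is at most
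$$
c^2\,w^\top Aw-(c^2+2c)\,w^\top Ap+(2+2c)\,p^\top Ap .
$$
The last two terms combine into a multiple of $\operatorname{Reg}(p)$ when $c^2=2$. For this weight, the derivative is at most
$$
2\Bigl(1-\operatorname{Reg}(w)-(1+\sqrt2)\operatorname{Reg}(p)\Bigr),
$$
which is negative whenever both regrets exceed $1/(2+\sqrt2)$.

## 2 Related Work

The closest work is that of Soleymani, Jaillet, and Farina (2026), to whom the approximation guarantee is due. We use none of their lemmas, but we borrow two of their ideas. One is that the floor of $p$ controls a cross term of the self-payoff and so leads below $1/3$. The other is to test a linear expression at a maximizing row strategy and at a minimizing column strategy so that their mutual payoff cancels, as they do with the two marginals of a solution of $\mathcal S$. What is new here is the weighted potential and its explicit descent direction, which together replace both phases of their algorithm.

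Descent on a regret objective, with best-response mixtures as additional candidates, goes back to Tsaknakis and Spirakis (2008). They obtained $0.3393+\delta$ for general bimatrix games. Building on their method, Deligkas, Fasoulakis, and Markakis (2023) reached $1/3+\delta$, and Li and Li (2026) reached approximately $0.30954+\delta$. These algorithms find their descent directions by linear programming. For symmetric games, the warm-up in Section 1.2 is essentially the first-order argument of Kontogiannis and Spirakis (2011).

The log-sum-exp smoothing of a maximum is standard (Nesterov, 2005). Stepping toward a smoothed best response is the idea of smooth fictitious play (Fudenberg and Levine, 1995), which Hofbauer and Sandholm (2002) analyzed through Lyapunov functions in zero-sum games, potential games, and other special classes. Our update adds a pull toward $b$.

## 3 Preliminaries

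We write $\Delta_n$ for the set of probability vectors in $\mathbb R^n$ and $e_1,\dots,e_n$ for its vertices. Then $x^\top Ay\in[0,1]$ for all $x,y\in\Delta_n$. At the profile $(p,p)$, each player earns $p^\top Ap$ and would earn $e_i^\top Ap$ by switching to strategy $i$. Hence $(p,p)$ is an $\varepsilon$-approximate Nash equilibrium exactly when $\operatorname{Reg}(p)\le\varepsilon$.

The case $n=1$ is trivial, so assume $n\ge2$. Fix $\delta\in(0,1/2]$ and set $\tau:=\delta/\ln n$, so that $\tau<1$. For $u\in\mathbb R^n$, define the smoothed maximum $f$ and its gradient $\sigma(u)\in\Delta_n$ by
$$
f(u):=\tau\ln\sum_i \exp(u_i/\tau),\qquad
\sigma(u)_i:=\frac{\exp(u_i/\tau)}{\sum_j \exp(u_j/\tau)} .
$$
We need two standard facts.

**Lemma 3.1.** *For all $u,v\in\mathbb R^n$,*
$$
\sigma(u)^\top u\ge\max_i u_i-\delta, \tag{3.1}
$$
$$
f(u+v)\le f(u)+\sigma(u)^\top v+\frac{\|v\|_\infty^2}{2\tau}. \tag{3.2}
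$$

*Proof.* Averaging $u_i=f(u)+\tau\ln\sigma(u)_i$ over $i\sim\sigma(u)$ shows that $\sigma(u)^\top u$ equals $f(u)$ minus $\tau$ times the entropy of $\sigma(u)$. The entropy is at most $\ln n$ and $f(u)\ge\max_i u_i$, which gives (3.1).

The second derivative of $s\mapsto f(u+sv)$ is $1/\tau$ times the variance of $v_i$ under $i\sim\sigma(u+sv)$. It is therefore at most $\|v\|_\infty^2/\tau$, and Taylor's theorem gives (3.2). ∎

## 4 The Potential

Define
$$
\Phi(p):=\sqrt2\,f(Ap)+f(-A^\top p)-p^\top Ap .
$$
With each $p\in\Delta_n$ we associate two strategies and a direction,
$$
w:=\sigma(Ap),\qquad b:=\sigma(-A^\top p),\qquad d:=\sqrt2\,(w-p)+(b-p).
$$
By the chain rule, for every $y\in\mathbb R^n$,
$$
\nabla\Phi(p)^\top y=\sqrt2\,w^\top Ay-y^\top Ab-y^\top Ap-p^\top Ay. \tag{4.1}
$$
Taking $y=e_i$ shows that on $\Delta_n$ every partial derivative lies in $[-3,\sqrt2]$. Consequently,
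$$
|\Phi(p)-\Phi(p')|\le3\|p-p'\|_1\le6\qquad\text{for all }p,p'\in\Delta_n. \tag{4.2}
$$

The next lemma is the heart of the proof.

**Lemma 4.1.** *Let $p\in\Delta_n$. If $\operatorname{Reg}(p)$ and $\operatorname{Reg}(w)$ are both at least $\varepsilon_*+\delta$, then $\nabla\Phi(p)^\top d\le-\delta/2$.*

*Proof.* Evaluate (4.1) at $w$, $b$, and $p$:
$$
\begin{aligned}
\nabla\Phi(p)^\top w&=\sqrt2\,w^\top Aw-w^\top Ab-w^\top Ap-p^\top Aw,\\
\nabla\Phi(p)^\top b&=\sqrt2\,w^\top Ab-b^\top Ab-b^\top Ap-p^\top Ab,\\
\nabla\Phi(p)^\top p&=\sqrt2\,w^\top Ap-p^\top Ab-2\,p^\top Ap .
\end{aligned}
$$
Add these equations with weights $\sqrt2$, $1$, and $-(1+\sqrt2)$. The terms in $w^\top Ab$ cancel, leaving
$$
\begin{aligned}
\nabla\Phi(p)^\top d={}&2\,w^\top Aw-(2+2\sqrt2)\bigl(w^\top Ap-p^\top Ap\bigr)\\
&+\sqrt2\,\bigl(p^\top Ab-p^\top Aw\bigr)-b^\top A(b+p).
\end{aligned}
\tag{4.3}
$$
We bound the four terms in order.

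- Payoffs are at most one, so $w^\top Aw\le1-\operatorname{Reg}(w)\le1-\varepsilon_*-\delta$.
- By (3.1) with $u=Ap$, we have $w^\top Ap-p^\top Ap\ge\operatorname{Reg}(p)-\delta\ge\varepsilon_*$.
- By (3.1) with $u=-A^\top p$, we have $p^\top Ab\le\min_j p^\top Ae_j+\delta\le p^\top Aw+\delta$.
- Payoffs are nonnegative, so $b^\top A(b+p)\ge0$.

Since $(4+2\sqrt2)\,\varepsilon_*=2$, we conclude that
$$
\nabla\Phi(p)^\top d\le2(1-\varepsilon_*-\delta)-(2+2\sqrt2)\,\varepsilon_*+\sqrt2\,\delta=-(2-\sqrt2)\,\delta\le-\delta/2 . \qquad∎
$$

## 5 The Descent Algorithm

The algorithm follows the direction $d$ with a fixed step size and returns the best strategy it meets.

> **Algorithm 1.** Input: $A\in[0,1]^{n\times n}$ and $\delta\in(0,1/2]$.
>
> 1. Set $\alpha:=\delta\tau/80$ and $T:=\lceil 50/(\alpha\delta)\rceil$. Take any $p_0\in\Delta_n$, for instance $e_1$.
> 2. For $t=0,\dots,T-1$, compute
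> $$
> w_t:=\sigma(Ap_t),\qquad b_t:=\sigma(-A^\top p_t),\qquad p_{t+1}:=p_t+\alpha\bigl(\sqrt2\,(w_t-p_t)+(b_t-p_t)\bigr).
> $$
> 3. Return $(x,x)$, where $x$ has the least regret among $p_0,w_0,\dots,p_{T-1},w_{T-1}$.

Because $(1+\sqrt2)\alpha<1$, each $p_{t+1}$ is a convex combination of $p_t$, $w_t$, and $b_t$. All iterates thus lie in $\Delta_n$.

## 6 Analysis of the Descent Algorithm

### 6.1 One-Step Descent

The step is small enough for the first-order decrease to dominate.

**Lemma 6.1.** *Under the hypothesis of Lemma 4.1, $\Phi(p+\alpha d)\le\Phi(p)-\alpha\delta/4$.*

*Proof.* Both $A$ and $A^\top$ map a difference of two probability vectors into $[-1,1]^n$. Hence $\|Ad\|_\infty$ and $\|A^\top d\|_\infty$ are at most $1+\sqrt2$, and $|d^\top Ad|\le\|d\|_1\|Ad\|_\infty\le2(1+\sqrt2)^2$. Apply (3.2) to the first two terms of $\Phi$ and expand the third. Using Lemma 4.1 and $\tau<1$, we obtain
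$$
\begin{aligned}
\Phi(p+\alpha d)-\Phi(p)
&\le\alpha\,\nabla\Phi(p)^\top d+\alpha^2\left(\frac{(1+\sqrt2)^3}{2\tau}+2(1+\sqrt2)^2\right)\\
&\le-\frac{\alpha\delta}2+\frac{20\alpha^2}{\tau}=-\frac{\alpha\delta}4 . \qquad∎
\end{aligned}
$$

### 6.2 Proofs of the Main Results

*Proof of Theorem 1.1.* Suppose that every $p_t$ and $w_t$ with $t<T$ had regret above $\varepsilon_*+\delta$. Lemma 6.1 would give $\Phi(p_0)-\Phi(p_T)\ge T\alpha\delta/4>6$, contradicting (4.2). So the output has regret at most $\varepsilon_*+\delta$. There are $T=O(\delta^{-3}\log n)$ iterations, and each costs $O(n^2)$ operations, including the evaluation of the two regrets.

It remains to check that finite precision suffices on rational input. In place of $w_t$ and $p_{t+1}$, store rational points of $\Delta_n$ within $\ell_1$-distance $\alpha\delta/24$ of the exact values determined by the stored $p_t$. Such points need $O(\log(n/\delta))$ bits per coordinate and are computable in polynomial time.

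The function $\operatorname{Reg}$ is $3$-Lipschitz in $\ell_1$ on $\Delta_n$. If all stored candidates had regret above $\varepsilon_*+2\delta$, Lemma 6.1 would therefore apply at every stored $p_t$ with $t<T$. By (4.2), each rounded step would still lower $\Phi$ by at least $\alpha\delta/8$, which is impossible because $T\alpha\delta/8>6$. The rounded algorithm thus achieves $\varepsilon_*+2\delta$, and we run it with $\delta/2$ in place of $\delta$. ∎

*Proof of Corollary 1.2.* With $\mu:=m-1$, the numerator and denominator of $\varepsilon_{K,m}$ are
$$
N=2\mu^2+2K\mu+K^2+K,\qquad D=6\mu^2+8K\mu+3K^2-K .
$$
They satisfy $D\ge8K$ and
$$
(2+\sqrt2)N-D=(\sqrt2-1)\bigl(\sqrt2\,\mu-K\bigr)^2+(3+\sqrt2)K>(2+\sqrt2)K .
$$
Dividing by $(2+\sqrt2)D$ gives $\varepsilon_{K,m}>\varepsilon_*+K/D$. Now apply Theorem 1.1 with $\delta=K/D$. The running time is polynomial in the input length, $K$, and $m$ jointly. ∎

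## 7 Conclusion

The $1-1/\sqrt2$ guarantee for symmetric bimatrix games follows from identity (4.3) and a routine descent argument. The algorithm takes more steps than that of Soleymani, Jaillet, and Farina, but each step costs a few matrix–vector products rather than a linear program. We have not improved the constant. It would be interesting to know whether a richer potential does so, and whether an explicit direction of this kind can simplify the known algorithms for general bimatrix games.
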